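# A TIGHT CONDITIONAL LOWER BOUND FOR THE SECOND-ORDER CONE QUADRATIC EIGENVALUE COMPLEMENTARITY PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract:** Under standard assumptions on its matrices, the Second-Order Cone Quadratic Eigenvalue Complementarity Problem (SOCQEiCP) of order $n$ over a product of $r$ cones has a positive eigenvalue. We study the cost of finding one such solution. We prove that no algorithm finds it in time $f(r)\,n^{o(r)}$, for any function $f$, unless the PPAD-complete problem End-of-Line with $N$ gates can be solved in time $O(2^{\beta N})$ for every $\beta>0$. This holds even if the leading matrix is $I$, the constant matrix is $-I$, and only accuracy $1/n$ is required. For these instances time $n^{O(r)}$ suffices, so the order of the exponent is optimal. The same conditional lower bound holds for the linear eigenvalue problem. The main tool is an unconditional construction by which $r$ cones simulate an approximate fixed point problem in dimension $r-1$.

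**Key words:** *eigenvalue problems, complementarity problems, second-order cone, fixed points, computational complexity*

**Mathematics Subject Classification:** *90C33, 90C60, 68Q17, 65F15*

## 1 Introduction

Let $K=K_1\times\dots\times K_r\subseteq\mathbb R^n$ be a product of second-order cones

$$K_i=\{x^i=(x^i_0,\bar x^i)\in\mathbb R\times\mathbb R^{n_i-1}:\|\bar x^i\|\le x^i_0\},$$

where $K_i$ is a half-line if $n_i=1$. Given $A,B,C\in\mathbb R^{n\times n}$, the *Second-Order Cone Quadratic Eigenvalue Complementarity Problem* SOCQEiCP$(A,B,C)$ asks for a number $\lambda$ and vectors $x,w$ with

$$w=\lambda^2Ax+\lambda Bx+Cx \tag{1.1}$$

$$x\in K,\quad w\in K,\quad e^\top x=1 \tag{1.2}$$

$$x^\top w=0. \tag{1.3}$$

Here $e^\top x=\sum_i x^i_0$, and $\|\cdot\|$ is the Euclidean or spectral norm. The linear problem [1, 9], in which (1.1) is replaced by $w=\sigma x-Gx$, is denoted by SOCEiCP$(G)$. For either problem, an *$\epsilon$-solution* is a triple that satisfies (1.2), has $x^\top w\le\epsilon$, and satisfies the equation for $w$ up to a residual of norm at most $\epsilon$.

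Quadratic problems with conic constraints were introduced by Seeger [17]. Brás, Fukushima, Iusem and Júdice [5] proved that a solution with $\lambda>0$ exists under two assumptions:

(A1) $A$ is positive definite.

(A2) No nonzero $x\in K$ satisfies $Cx\in K$.

Iusem, Júdice, Sessa and Sherali [12] compute such a solution by an enumerative method combined with a semi-smooth Newton method. They prove convergence, but give no bound on the running time. Their experiments, with $r\le10$, suggest that the number of cones has little effect. This raises the question of whether (A1) and (A2) permit an algorithm that is polynomial in $n$, with a degree independent of $r$.

Since a solution always exists, the appropriate benchmark is the class PPAD [15], which is defined by the problem *End-of-Line*. An instance consists of Boolean circuits $S,P:\{0,1\}^m\to\{0,1\}^m$ with $N$ gates in total, inputs included. They define a graph with an arc $u\to v$ whenever $S(u)=v\ne u$ and $P(v)=u$. The vertex $0$ has an outgoing arc and no incoming arc. A solution is any other vertex with exactly one incident arc. We consider two unproved hypotheses:

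(H1) For some $\beta>0$, End-of-Line cannot be solved in time $O(2^{\beta N})$.

(H2) For some $a>0$, End-of-Line cannot be solved in time $O(2^{N/(\log N)^a})$.

Hypothesis (H2) is the exponential time hypothesis for PPAD [3, 16], and (H1) is its version without logarithmic factors.

Our lower bounds concern three special problems, each defined by a matrix $H$ with $\|H\|\le1/2$:

(P1) SOCQEiCP$(I,-H,-I)$, with $\lambda>0$ required.

(P2) SOCQEiCP$(I,0,-(I+H)/2)$, with no restriction on $\lambda$.

(P3) SOCEiCP$(H)$.

Problems (P1) and (P2) satisfy (A1), and they satisfy (A2) because $C$ is negative definite. The choice $A=I$, $C=-I$ is that of the first test set in [12].

We prove that, under (H1), no algorithm computes a $1/n$-solution of any of these problems in time $f(r)n^{o(r)}$. A slightly weaker bound holds under (H2). On the other hand, scanning a grid of values of $\lambda$ with the general algorithm of Grigoriev and Pasechnik [10] solves (P1) and (P2) to this accuracy in time $n^{O(r)}$. Under (H1), therefore, no method improves the exponent of this exhaustive search by more than a constant factor.

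The closest earlier results concern affine variational inequalities. These are PPAD-complete over a simplex, by the work of Chen, Deng and Teng [7]. Anagnostides, Panageas and Yan [2] recently proved PPAD-completeness over $\ell_p$-balls with $p\ne2$, and gave a polynomial algorithm for one Euclidean ball. Those results give no lower bound for a small number of second-order cones. To obtain one, each cone has to carry about $\log n$ bits of the search space.

We achieve this through the following observation. Projection onto a second-order cone multiplies all the coordinates of $\bar x^i$ by one common number in $[0,1]$. That number can serve as the bias of a coin that is tossed at many places of a randomized program. Programs of this kind are familiar from the theory of Bernoulli factories [13, 14]. The remaining steps adapt established ideas: reversible subdivision of a computation [4, 16], planar embedding of paths [6, 11], folding into higher dimension [7], and averaging over shifted grids [7, 8]. We prove the versions that we need, because their sizes matter.

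Section 2 converts coin-tossing programs into eigenvalue problems. Sections 3 and 4 convert End-of-Line into a fixed point problem for such programs. The reduction is assembled in Section 5, the complexity bounds follow in Section 6, and Section 7 contains conclusions.

## 2 A SOCEiCP for Coin-Tossing Programs

A *program with $d$ coins* is an acyclic directed graph with a rational initial probability distribution on its nodes. It has two terminal nodes, one of which is accepting. Every node $v$ is assigned a coin $i(v)\in\{1,\dots,d\}$, and every nonterminal node has a heads successor and a tails successor.

Given $z\in[0,1]^d$, a walk starts from the initial distribution. At a nonterminal node $v$, it moves to the heads successor with probability $z_{i(v)}$ and to the tails successor otherwise. The *value* of the program is the probability of acceptance.

Consider $d$ such programs on disjoint node sets, with $\nu$ nodes in total. Their values define a map $F:[0,1]^d\to[0,1]^d$. Let $\pi\in\mathbb R^\nu$ collect their initial distributions, and let $o_i$ be the accepting node of program $i$. Let column $v$ of $E_1$ (respectively $E_0$) be the unit vector of the heads (respectively tails) successor of $v$. These columns are zero if $v$ is terminal. Define

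$$Z=\operatorname{diag}(z_{i(v)}),\qquad W(z)=E_0+(E_1-E_0)Z,\qquad p(z)=(I-W(z))^{-1}\pi .$$

Entry $(v,u)$ of $(I-W(z))^{-1}$ is the probability that a walk from $u$ visits $v$. Hence $p(z)\in[0,1]^\nu$, $F_i(z)=p_{o_i}(z)$, and

$$\text{all entries of }(I-W(z))^{-1}(E_1-E_0)\text{ lie in }[-1,1]. \tag{2.1}$$

Fix $\delta\in(0,1]$ and put $\eta=\delta/(16\nu)$. We use $r=d+1$ cones and the variables

$$x=(\xi,x^1,\dots,x^d),\qquad x^i=(x^i_0,x^i_1,y^i).$$

The scalar $\xi$ lies in a half-line, so $e^\top x=\xi+\sum_i x_0^i$. The vector $y^i$ has one coordinate for each node with coin $i$, and together these coordinates form $y\in\mathbb R^\nu$. Introduce the linear map

$$\hat p(x)=(I-E_0)^{-1}\big(\xi\pi+\eta^{-1}(E_1-E_0)y\big), \tag{2.2}$$

and let $\hat p^{\,i}$ be its part indexed by the nodes with coin $i$. Define $G$ by

$$(Gx)_\xi=\xi+\eta\,e^\top x,\qquad (Gx)^i=\big(2\hat p_{o_i}(x)-\xi,\ \xi,\ \eta\,\hat p^{\,i}(x)\big). \tag{2.3}$$

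We also allow any number of *idle* coordinates to be appended to $x^1$, with zero rows and columns in $G$.

Note that $2d\le\nu$, $r\le\nu\le1/(16\eta)$ and $\eta\le1/32$. Applying (2.1) with $z=0$ shows that the entries of $G$ are at most $2/\eta$ in absolute value. At most $3\nu$ coordinates are not idle, so

$$\|G\|\le 6\nu/\eta\le 1/(2\eta^2). \tag{2.4}$$

**Theorem 2.1.** *Let $(\sigma,x,w)$ be an $\eta^{16}$-solution of SOCEiCP$(G)$. Then $\xi>0$, and there is $z\in[0,1]^d$ such that*

$$\|z-F(z)\|_\infty\le\delta,\qquad |x^i_1/\xi-z_i|\le\delta,\quad i=1,\dots,d.$$

*Proof.* We first make the complementarity exact. Since $\|x\|\ge1/\sqrt r$, taking the inner product of the residual with $x$ gives

$$|\sigma|\le\|G\|+2r\eta^{16}\le 1+1/(2\eta^2). \tag{2.5}$$

Let $P_K$ be the projection onto $K$, and put $x'=P_K(x-w)$ and $w'=P_K(w-x)$. By Moreau's decomposition, $x'$ and $w'$ are orthogonal and $x-x'=w-w'$. As $K$ is self-dual,

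$$\|x-x'\|^2=(x-x')^\top(w-w')\le x^\top w\le\eta^{16}.$$

It follows that

$$w'=\sigma x'-Gx'+\rho,\qquad \|\rho\|\le\eta^{16}+(2+\eta^{-2})\eta^8\le2\eta^6, \tag{2.6}$$

and that $e^\top x'\ge1/2$.

The first component of $w'$ is nonnegative. By (2.3) and (2.6), the first component $\xi'\ge0$ of $x'$ therefore satisfies

$$(\sigma-1)\xi'\ge\eta/2-2\eta^6\ge\eta/4 .$$

Thus $\sigma>1$, and (2.5) gives $\xi'\ge\eta^3/2$. Divide $x,x',w',\rho$ by $\xi'$, keeping their names. We now have

$$\xi'=1,\qquad \|\rho\|\le4\eta^3,\qquad \|x-x'\|\le2\eta^5. \tag{2.7}$$

In particular, $\xi>0$.

Next we identify the biases of the coins. Put $g=Gx'-\rho$. Since $g=\sigma x'-w'$, we have $\sigma x'=P_K(g)$. Projection onto a second-order cone multiplies $\bar g^i$ by a number in $[0,1]$. As $\sigma>1$, there is $z\in[0,1]^d$ with $\bar x'^{\,i}=z_i\bar g^i$ for all $i$. Writing $\hat p=\hat p(x')$, we obtain

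$$x'^{\,i}_1=z_i(1-\rho^i_1),\qquad y'=Z(\eta\hat p-\rho_y). \tag{2.8}$$

Substitution in (2.2) yields

$$\hat p=\pi+W(z)\hat p-\eta^{-1}(E_1-E_0)Z\rho_y .$$

By (2.1) and (2.7),

$$\|\hat p-p(z)\|_\infty\le\|\rho_y\|_1/\eta\le4\eta^2\sqrt\nu\le\eta .$$

Consequently the distance from $g^i$ to $(2F_i(z)-1,1,0,\dots,0)$ is at most

$$2\eta+\eta(1+\eta)\sqrt\nu+4\eta^3\le5\eta\sqrt\nu .$$

The projection of $(2F_i(z)-1,1,0,\dots,0)$ onto the cone is $F_i(z)(1,1,0,\dots,0)$. Projections are nonexpansive, so

$$|\sigma x'^{\,i}_0-F_i(z)|\le5\eta\sqrt\nu,\qquad |\sigma x'^{\,i}_1-F_i(z)|\le5\eta\sqrt\nu . \tag{2.9}$$

In particular, $x'^{\,i}_0\le2$ and $|x'^{\,i}_1|\le2$.

Finally, $\xi'>0$ forces the first component of $w'$ to vanish. Hence

$$\sigma-1=\eta\,e^\top x'-\rho_\xi\le(2d+2)\eta\le2\nu\eta .$$

By (2.8), $|x'^{\,i}_1-z_i|\le\eta$. Together with (2.9), this gives

$$|z_i-F_i(z)|\le\eta+4\nu\eta+5\eta\sqrt\nu\le\delta .$$

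Moreover, (2.7) gives $|x^i_1/\xi-z_i|\le3\eta/(1-\eta)\le\delta$. □

The next result transfers Theorem 2.1 to the three problems of Section 1.

**Proposition 2.2.** *Let $H=\eta^2G$ and $\epsilon\le\eta^{19}$. Then $\|H\|\le1/2$, and the vector $x$ of any $\epsilon$-solution of (P1), (P2) or (P3) is part of an $\eta^{16}$-solution of SOCEiCP$(G)$.*

*Proof.* The norm bound is (2.4). In (P3), divide $w$ by $\eta^2$. In (P2), divide $w$ by $\eta^2/2$.

In (P1), taking the inner product of the residual with $x$ and using $x^\top w\ge0$ gives

$$\lambda^2+\lambda/2\ge1-\epsilon\sqrt r\ge1/2.$$

Hence $\lambda\ge1/2$, and we divide $w$ by $\lambda\eta^2$.

In each case the equation takes the form $w=\sigma x-Gx$ for some $\sigma$. Both errors are at most $2\epsilon/\eta^2\le\eta^{16}$. □

**Remark 2.3.** The number of cones depends only on the number of coins. A larger program increases only the dimensions of the cones.

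## 3 A Planar Formulation for End-of-Line

### 3.1 From circuits to formulas

A *formula* is a binary tree of AND and OR gates whose leaves are variables or negated variables. Its size is its number of leaves. Parity, comparison, and the bits of a sum of any number of signed integers have formulas of polynomial size, constructible in polynomial time [18]. A bounded number of compositions preserves this property.

A *formula instance* of End-of-Line gives each of the $2m$ output bits of $S$ and $P$ by a formula. Its total size is denoted by $s$, so $s\ge2m$.

**Proposition 3.1.** *An instance of End-of-Line with $N$ gates reduces in polynomial time to a formula instance with $m=\Theta(N)$ and $s=N^{O(1)}$.*

*Proof.* Take a circuit with $\Theta(N)$ gates that computes $S(u)$, $P(u)$, $P(S(u))$ and $S(P(u))$. Let $\Gamma(u)$ list its gate values in topological order, beginning with $u$. Formulas of polynomial size can read the arcs at $u$ from $\Gamma(u)$.

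Replace each vertex $u$ by $\Gamma(u)$, and each arc $u\to v$ by the following path. First write $\Gamma(v)$ beside $\Gamma(u)$, one bit at a time. Then erase $\Gamma(u)$ from its end, one bit at a time. An intermediate vertex is thus a pair of nonempty prefixes of $\Gamma(u)$ and $\Gamma(v)$, at least one of which is complete. The complete list determines the arc, so different paths have no intermediate vertex in common.

Encode the new vertices with $\Theta(N)$ bits, recording lengths in unary. To test a code, check its format and check each listed gate against its inputs. For a pair, also check that the complete list has the required arc, and compare the other endpoint of this arc with the listed input bits of the other prefix. A move in either direction deletes one bit, copies one input bit, or evaluates one gate. All of this is done by formulas of polynomial size.

Make invalid codes isolated, and translate all codes modulo 2 so that $\Gamma(0)$ has code $0$. The new solutions are exactly the vertices $\Gamma(u)$ for which $u$ is an original solution. □

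### 3.2 Two labels on a square grid

Fix a formula instance, and identify its vertices with $0,\dots,2^m-1$. Let $L\ge2^{m+4}$ be a power of two. We will define labels

$$b_1,b_2:\{0,\dots,L\}^2\to\{0,1\}.$$

Call a nonempty set $U$ of grid points *stable* if its $\ell_\infty$-diameter is at most one and, for $i=1,2$:

- if $b_i=0$ throughout $U$, then coordinate $i$ equals $0$ throughout $U$;
- if $b_i=1$ throughout $U$, then coordinate $i$ equals $L$ throughout $U$.

**Proposition 3.2.** *In time $(s\log L)^{O(1)}$ one can construct formulas for $b_1,b_2$ with the following property. For every stable set $U$, there is a solution $u$ of End-of-Line such that all points of $U/16$ are within $\ell_\infty$-distance $9/16$ of $(u,u)$.*

*Proof.* For each arc $u\to v$, send a unit flow horizontally from $(u,u)$ to $(v,u)$, and then vertically to $(v,v)$. Send one more unit from $(-1,0)$ to $(0,0)$. Each unit segment is used by at most one route. Flow is conserved at every nonnegative lattice point, except at the points $(u,u)$ for which $u$ is a solution. Call the closed unit squares centered at these exceptional points *bad*.

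At a lattice point $(X,Y)$, let $\alpha,\alpha'$ be the signed rightward flows on the segments to its left and right. Let $\gamma,\gamma'$ be the signed upward flows on the segments below and above it. For $\phi,\psi\in[0,1]$, define at the point $(X-\frac12+\phi,\,Y-\frac12+\psi)$ the angle

$$\theta=\alpha(1-\phi)\psi-\gamma\phi(1-\psi)+(\alpha'-\gamma)\phi\psi\pmod 1. \tag{3.1}$$

If the square is not bad, then $\alpha+\gamma=\alpha'+\gamma'$. The values of $\theta$ on its left, right, lower and upper sides are then

$$\alpha\psi,\qquad\alpha'\psi,\qquad-\gamma\phi,\qquad-\gamma'\phi\pmod 1.$$

So the definitions agree on adjacent squares that are not bad. On each such square, both partial derivatives of (3.1) are at most one in absolute value.

At a grid point $a$, evaluate $\theta\in[0,1)$ at $a/16$, choosing $(X,Y)$ by a fixed rounding rule. Set

$$b_1=1\iff\theta\in(3/8,7/8),\qquad b_2=1\iff\theta\in(1/8,5/8).$$

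The flows are determined by comparisons among $X$, $Y$, $2^m$, $S(Y)$, $P(X)$, $P(S(Y))$ and $S(P(X))$, with a special case at the origin. The labels depend only on the flows and on the last four bits of each coordinate. This gives the required formulas.

Outside the bad squares, the labels behave as follows on the boundary of $[0,L/16]^2$.

(i) On the upper and right sides, $\theta=0$, so $b_1=b_2=0$.

(ii) On the lower side, $\psi=1/2$, $\gamma=0$ and $\alpha,\alpha'\in\{0,1\}$. Hence $\theta\in[0,1/2]$, and $b_2=0$ implies $b_1=0$.

(iii) No arc enters vertex $0$. Hence, on the left side, $\theta=0$ for $Y\ge1$, while $\theta=\psi\in[1/2,1]$ modulo 1 for $Y=0$. So $b_1=0$ implies $b_2=0$.

(iv) At the origin, $\theta=1/2$, so $b_1=b_2=1$.

Let $U$ be stable. It suffices to show that the bounding box of $U/16$ meets a bad square. Suppose that it does not. Then the values of $\theta$ on this box lie in an arc of length $1/8$. The four thresholds are $1/4$ apart, so at least one label is constant on $U$. By stability and (i), its value is $0$. By stability and (ii) or (iii), the other label is also $0$ throughout $U$. Stability now gives $U=\{(0,0)\}$, which contradicts (iv). □

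## 4 A $2k$-Dimensional Fixed Point Problem

A short program can read the bias of a coin only to low precision. We therefore distribute each coordinate of the grid over $k$ coins. Fix $1\le k\le m$ and put

$$R=2^{\lceil(m+4)/k\rceil},\qquad L=R^k.$$

### 4.1 Folding one coordinate

Define $T:[0,1]\to[0,1]$ by $T(t)=h\bmod2$ whenever $|Rt-h|\le1/4$ for an integer $h$, and by linear interpolation elsewhere. Its Lipschitz constant is $2R$. Call $z\in[0,1]^k$ a *chain* if

$$|z_{j+1}-T(z_j)|\le 1/(4R),\qquad j=1,\dots,k-1 .$$

For any $z\in[0,1]^k$, let $h_j=\min\{\lfloor Rz_j\rfloor,R-1\}$ and $L_j=R^{k-j}$. Define $a_k=\lfloor Rz_k+1/2\rfloor$ and, for $j=k-1,\dots,1$,

$$a_j=\begin{cases}h_jL_j+a_{j+1}&\text{if }h_j\text{ is even},\\ (h_j+1)L_j-a_{j+1}&\text{if }h_j\text{ is odd}.\end{cases} \tag{4.1}$$

Then $0\le a_j\le RL_j$. We write $a(z)=a_1\in\{0,\dots,L\}$.

**Proposition 4.1.** (i) *If $z$ is a chain and $|Rz_j-h|\le1/4$ for an integer $h$, then $a_j=hL_j$.*

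(ii) *If $z,z'$ are chains and $\|z-z'\|_\infty\le1/(4R)$, then $|a(z)-a(z')|\le1$.*

*Proof.* Both parts use downward induction on $j$, and both are clear for $j=k$.

For (i), we have $T(z_j)=h\bmod2$, so $Rz_{j+1}$ is within $1/4$ of $R(h\bmod2)$. By induction, $a_{j+1}=(h\bmod2)L_j$. Since $h_j\in\{h-1,h\}$, each case of (4.1) gives $a_j=hL_j$.

For (ii), we show that $|a_j-a'_j|\le1$. If $h_j=h'_j$, then $|a_j-a'_j|=|a_{j+1}-a'_{j+1}|$. Otherwise an integer lies between $Rz_j$ and $Rz'_j$. It is within $1/4$ of both, so $a_j=a'_j$ by (i). □

### 4.2 The programs

We use $d=2k$ coins, with biases $z=(z^1,z^2)$, where $z^i\in[0,1]^k$. Put

$$Q=64R^2,\qquad\delta=1/Q,\qquad D=2kQ.$$

**Proposition 4.2.** *In time $(s2^{m/k})^{O(1)}$ one can construct $2k$ programs, each starting uniformly from $DQ$ nodes, whose value map $F$ has the following property. If $z,\hat z\in[0,1]^{2k}$ satisfy*

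$$\|z-F(z)\|_\infty\le\delta,\qquad\|\hat z-z\|_\infty\le\delta,$$

*then the floor or the ceiling of $a(\hat z^1)/16$ solves End-of-Line.*

*Proof.* Let $q=(q^1,q^2)\in\{0,1/Q,\dots,1\}^{2k}$, represented by the binary digits of $Qq$, and let $\tau\in\{0,\dots,Q-1\}$. Associate the following Boolean functions of $q$ with the coins:

$$\text{coin }(i,1):\ \ b_i\big(a(q^1),a(q^2)\big),\qquad\qquad \text{coin }(i,j+1):\ \ \big[\tau<Q\,T(q^i_j)\big]. \tag{4.2}$$

Since $QT(q^i_j)$ is an integer, the mean of the second function over $\tau$ is $T(q^i_j)$.

Any Boolean function of one coordinate of $q$ has a formula of size $Q^{O(1)}$. Also, (4.1) expresses $a(q^i)$ as a sum of $k$ integers, with signs given by parities of the digits $h_j$. By Proposition 3.2, the functions (4.2) thus have formulas of size at most some $t=(sR)^{O(1)}$.

Such a formula can be evaluated from left to right by an acyclic decision graph with one node per leaf, each node reading one bit. Indeed, for an AND gate we connect the accepting exit of the first subformula to the start of the second. For an OR gate we connect the rejecting exit instead.

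For a shift $\omega\in\{0,\dots,D-1\}$, define coordinatewise

$$q_\omega(z)=\lfloor Qz+\omega/D\rfloor/Q,$$

so that $\|q_\omega(z)-z\|_\infty\le\delta$. Each program chooses $(\omega,\tau)$ uniformly through its initial distribution, and runs a separate copy of the corresponding decision graph. Whenever it needs a bit of a coordinate of $q$, it tosses the relevant coin $J=tD^2Q^3$ times. It then uses the required bit of $q_\omega(\text{frequency of heads})$. Counting heads takes at most $J^2$ nodes per reading, so the total size is $(sR)^{O(1)}$.

Now let $z$ be as in the statement. Call $\omega$ *good* if every coordinate of $Qz+\omega/D$ is at distance at least $1/(2D)$ from the integers. Each coordinate excludes at most one shift. Hence the fraction of shifts that are not good is at most $2k/D=\delta$.

For a good shift, a reading can disagree with $q_\omega(z)$ only if the frequency differs from the bias by at least $1/(2DQ)$. By Chebyshev's inequality, this has probability at most $D^2Q^2/J=\delta/t$. Thus all readings are correct with probability at least $1-\delta$.

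Define

$$U=\big\{\big(a(q_\omega(z^1)),\,a(q_\omega(z^2))\big):\omega\text{ is good}\big\}.$$

The two estimates above and $\|z-F(z)\|_\infty\le\delta$ show that

$$z^i_1\text{ is within }3\delta\text{ of a convex combination of the values of }b_i\text{ on }U, \tag{4.3}$$

$$|z^i_{j+1}-T(z^i_j)|\le3\delta+2R\delta. \tag{4.4}$$

Consider any point of $[0,1]^{2k}$ within $\ell_\infty$-distance $\delta$ of $z$. By (4.4), both of its halves are chains, since $(4+4R)\delta\le1/(4R)$. This applies to $\hat z$ and to every $q_\omega(z)$. By Proposition 4.1(ii), the set $U\cup\{(a(\hat z^1),a(\hat z^2))\}$ has diameter at most one.

Suppose that $b_i$ has a constant value $b$ on $U$. By (4.3), each $q_\omega(z^i_1)$ is within $4\delta\le1/(4R)$ of $b$. By Proposition 4.1(i), coordinate $i$ then equals $bL$ throughout $U$. So $U$ is stable. Proposition 3.2 provides a solution $u$ with $|a(\hat z^1)/16-u|\le10/16<1$. □

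## 5 A Reduction to SOCQEiCP

The preceding constructions combine as follows.

---

**Algorithm 1** Solving End-of-Line by one eigenvalue problem

▷ **Step 0 (Input)**
Take a formula instance with parameters $m,s$, an integer $1\le k\le m$, and an order $n$.

▷ **Step 1 (Programs)**
Construct the programs of Proposition 4.2. Let $\nu$ be their total number of nodes, and set $\eta=1/(16\nu Q)$.

▷ **Step 2 (Matrix)**
Form $G$ by (2.3), adding idle coordinates to reach order $n$. Set $H=\eta^2G$.

▷ **Step 3 (Eigenvalue problem)**
Obtain a rational $1/n$-solution of (P1), (P2) or (P3).

▷ **Step 4 (Recovery)**
Let $\hat z$ be the projection of $(x^i_1/\xi)_{i=1}^{2k}$ onto $[0,1]^{2k}$. Test the floor and the ceiling of $a(\hat z^1)/16$, and return one that solves End-of-Line.

---

**Theorem 5.1.** *There is an absolute constant $c$ such that the following holds whenever $1\le k\le m$ and $n\ge(s2^{m/k})^c$. Steps 1 and 2 take time $n^{O(1)}$ and produce a problem of order $n$ with $r=2k+1$ cones. The matrix $H$ satisfies $\|H\|\le1/2$, and its entries have a common denominator at most $n$. Whichever solution is obtained in Step 3, Step 4 returns a solution of End-of-Line in polynomial time.*

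*Proof.* By Proposition 4.2, both $1/\eta$ and the cost of Step 1 are $(s2^{m/k})^{O(1)}$. Choose $c$ so that $n\ge\eta^{-19}$. In particular $n\ge3\nu$, so Step 2 can be carried out.

The matrix $(I-E_0)^{-1}$ and the vector $DQ\pi$ are integral. Hence $DQ\eta^{-3}$ is a common denominator for $H$. It is at most $n$, because $DQ\le\nu\le1/\eta$.

Since $1/n\le\eta^{19}$, Proposition 2.2 and Theorem 2.1 apply. They give $z\in[0,1]^{2k}$ with $\|z-F(z)\|_\infty\le\delta$ and $\|\hat z-z\|_\infty\le\delta$. The conclusion follows from Proposition 4.2. □

Theorem 5.1 uses no complexity hypothesis. It shows that $r$ cones of total dimension $n$ can contain a formula instance of End-of-Line on $n^{\Omega(r)}$ vertices.

## 6 The Complexity of Finding One Solution

### 6.1 Lower bounds

**Theorem 6.1.** *Fix one of (P1), (P2) and (P3). Consider the task of computing a $1/n$-solution, given $K$ and a matrix $H$ with $\|H\|\le1/2$ whose entries have a common denominator at most $n$.*

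(i) *Under (H1), no algorithm performs this task in time $f(r)\,n^{o(r)}$, for any function $f$.*

(ii) *Under (H2), no algorithm performs it in time $2^{r^{O(1)}}n^{O(1)+r/g(r)}$, for any function $g$ that grows faster than every power of $\log r$.*

(iii) *For every fixed $\alpha>0$, the task is PPAD-hard on instances with $r\le n^\alpha$.*

*Proof.* Start with an instance of End-of-Line with $N$ gates, and apply Proposition 3.1 and Algorithm 1. For any $1\le k\le m$, we may choose $n$ so that

$$r=2k+1,\qquad\log_2n\le c'(N/k+\log N), \tag{6.1}$$

where $c'$ is an absolute constant.

(i) Suppose that Step 3 takes time $f(r)n^{\varphi(r)}$, where $\varphi(r)/r\to0$. Keep $k$ fixed as $N$ grows. By (6.1), the logarithm of the total time is at most

$$c''\,\frac{1+\varphi(2k+1)}{k}\,N+O_k(\log N),$$

with $c''$ absolute. The coefficient of $N$ tends to zero as $k\to\infty$. For every $\beta>0$, a suitable $k$ therefore gives time $O(2^{\beta N})$, contrary to (H1).

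(ii) Suppose that Step 3 takes time $2^{r^b}n^{b+r/g(r)}$, where $b\ge1$. Choose $k=\lceil N^{1/(2b)}\rceil$, so that $\log n=O(N/k)$. The logarithm of the total time is

$$O\big(\sqrt N+N/k+N/g(2k+1)\big).$$

This is $o(N/(\log N)^a)$ for every $a$, contrary to (H2).

(iii) Choose $k=m$, and take $n$ polynomial in $N$ and at least $\max\{(2s)^c,r^{1/\alpha}\}$. Algorithm 1 is then a polynomial-time reduction. □

**Remark 6.2.** The hard instances of (P1) survive perturbation. Change each entry of $B=-H$ by at most $n^{-3}$, which changes $B$ by at most $n^{-2}$ in norm. A $1/(2n)$-solution of the perturbed problem with $\lambda>0$ satisfies $\lambda^2-1\le\lambda+1$, so $\lambda\le2$. Since $\|x\|\le\sqrt2$ and $n\ge6$, it is a $1/n$-solution of the original problem. Step 4 therefore still succeeds.

### 6.2 A matching upper bound

The upper bound is a direct application of a theorem of Grigoriev and Pasechnik [10]. Given $\kappa$ equations of degree at most two in $n$ variables with rational coefficients, their algorithm decides whether a real solution exists. If so, it returns one with algebraic coordinates. Its running time is $(2n)^{O(\kappa)}$ times a polynomial in the input length.

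**Proposition 6.3.** *Let $A=I$, let $B,C$ have rational entries in $[-1,1]$, and assume (A2). Then a $1/n$-solution with $\lambda>0$ can be computed in time $(2n)^{O(r)}$ times a polynomial in the input length.*

*Proof.* By [5], an exact solution with $\lambda>0$ exists. Complementarity gives $\lambda^2\le n\lambda+n$, so $\lambda<n+1$. Rounding $\lambda$ up to a multiple of $1/(20n^2)$ produces a residual of norm at most

$$\sqrt2\,(3n+2)/(20n^2)<1/(2n).$$

Thus one of $O(n^3)$ positive grid values of $\lambda$ admits a $1/(2n)$-solution.

For fixed $\lambda$, such solutions are described by $4r+3$ equations and inequalities of degree at most two in $(x,w)$. Convert the inequalities into equations with squared slack variables, and apply the algorithm of [10] at each grid value. The resulting vectors have polynomially bounded norm. Moving $x$ towards $e/r$ and $w$ along $e$ by a sufficiently small inverse polynomial amount puts them in the interior of $K$. Rounding them, while preserving $e^\top x=1$, gives a rational $1/n$-solution. □

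Proposition 6.3 covers (P1) and (P2). Under (H1), the optimal exponent of $n$ for computing a $1/n$-solution of these problems is therefore $\Theta(r)$.

## 7 Conclusions

Assumptions (A1) and (A2) guarantee a positive quadratic complementary eigenvalue, but under (H1) they do not remove the number of cones from the exponent of the running time. This is so even for $A=I$, $C=-I$ and accuracy $1/n$, and it applies to enumerative, Newton-type and hybrid methods alike.

The bounds concern the worst case, so they are consistent with the good performance on random data reported in [12]. The hard matrices are nonsymmetric. Whether a comparable bound holds for symmetric data at high accuracy is not settled here.
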